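# LIMITS OF CONCENTRATION STEPS FOR THE MINIMUM RIDGE COVARIANCE DETERMINANT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum ridge covariance determinant (RICD) estimator is computed by concentration steps. We determine what these steps can achieve for Gaussian data with a well-conditioned covariance matrix when $p/n\to c\in(0,\infty)$. On clean data with a fixed ridge parameter, they exchange only a bounded number of observations, whatever the initial subset. Under small scattered contamination, their output is determined, up to $o(n)$ observations, by the initial subset and the Euclidean distances to the center. This holds uniformly over all ridge parameters bounded away from zero. Consequently, for outliers with slightly weakened correlations, no such parameter and no subexponential number of random starts removes more outliers than chance does. The asymptotic power of the RICD procedures is then at most the larger of $1/2$ and their type-I error. If the weakening is of larger order than $n^{-1/2}$, the exact estimator and a polynomial-time exchange algorithm classify almost all of the same observations correctly. For radial outliers in a spherical model, we find the exact value of $c$ above which randomly started concentration steps fail.

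*Key words and phrases:* Concentration step, high dimension, minimum covariance determinant estimator, outlier detection, phase transition.

## 1. Introduction

Distance-based outlier detection needs estimates of location and scatter that the outliers have not distorted. A standard approach is to compute them from a tightly concentrated subset of the sample. Robustness theory usually concerns the best such subset, whereas the subset used in practice comes from a local search. In high dimensions, the two can behave very differently.

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^p$. For $H\subset\{1,\dots,n\}$, let $\bar{\boldsymbol x}_H$ and $S_H$ be the mean and the covariance matrix, with divisor $|H|$, of the observations indexed by $H$. Put $S_H(\lambda)=S_H+\lambda I_p$, $R_H=S_H(\lambda)^{-1}$, and

$$d_i^2(H)=(\boldsymbol x_i-\bar{\boldsymbol x}_H)^\top R_H(\boldsymbol x_i-\bar{\boldsymbol x}_H).\tag{1.1}$$

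Let $\mathcal H$ be the family of subsets of size $h$, where $n/2<h<n$. The RICD subset $H_{\rm RICD}$ of Li, Jin and Wu (2024) minimizes $\det S_H(\lambda)$ over $\mathcal H$. The case $\lambda=0$ is the minimum covariance determinant (MCD) estimator (Rousseeuw (1985)), and Boudt et al. (2020) use a closely related regularization. All three are computed by concentration steps (Rousseeuw and van Driessen (1999)). Starting from $H_0\in\mathcal H$, one sets

$$H_{t+1}=\{\text{indices of the }h\text{ smallest values of }d_i^2(H_t)\},\tag{1.2}$$

with ties broken arbitrarily. Li, Jin and Wu (2024) run (1.2) from random half-samples, and flag observations with large distances. One motivation for the ridge is that, unlike a diagonal scatter estimate, it retains information on the correlations.

It is known that (1.2) never increases the determinant, but can stop short of the minimum. Hawkins (1994) searches by single exchanges instead, and Hawkins and Olive (1999) combine the two kinds of step. Hawkins and Olive (2002) show that resampling algorithms need not inherit the properties of the estimators they approximate. Later work improves the initial subset (Hubert, Rousseeuw and Verdonck (2012); Zhang, Song and Dai (2024)) or the choice of its size (Li and Jin (2026)).

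The closest results to ours concern $k$-means. Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that the influence of an observation on its own centroid can make nearly every partition a fixed point of Lloyd's algorithm. The latter prove this for a noisy mixture in dimension of order $n^3$ or more, and show that Hartigan's single-point moves avoid the problem. The same self-influence drives our results, and its effect on robust distances is familiar (Hardin and Rocke (2005)). However, we work in dimension $O(n)$, and we control the whole path of the iteration from every initial subset, including paths that move a positive fraction of the sample.

Here, we ask how far the RICD procedures can be improved by changing the ridge parameter, the number of starts, or the significance level. We find that a step pays a penalty of order $p^2/\{n(1+\lambda)\}$ for each observation it exchanges. When $p\asymp n$, this penalty freezes the iteration under small contamination unless $\lambda\gtrsim\sqrt n$. For such $\lambda$, the distances no longer reflect the correlations. This gives a lower bound that no $\lambda$ bounded away from zero escapes, on a problem that the exact estimator solves. The same argument shows that, on clean Gaussian data, the concentration steps of the ordinary MCD freeze once $p$ is of larger order than $n^{2/3}$.

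Section 2 gives the assumptions, the limiting behavior of (1.2), and the lower bound. Section 3 compares concentration steps with single exchanges in two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methods and Properties

### 2.1. Model assumptions

Let $\boldsymbol z_1,\dots,\boldsymbol z_n$ be independent $N_p(\mathbf 0,I_p)$ vectors, and let $\boldsymbol y_i=\boldsymbol\mu+\Sigma^{1/2}\boldsymbol z_i$. We observe

$$\boldsymbol x_i=\boldsymbol y_i+\boldsymbol v_i,\qquad i=1,\dots,n,\tag{2.1}$$

where the perturbations $\boldsymbol v_i$ may depend on the whole sample. The data are *clean* if all $\boldsymbol v_i$ vanish. Let $X,Y,Z,V$ be the corresponding $n\times p$ matrices, and put $\xi_i=\|\boldsymbol x_i-\boldsymbol\mu\|^2-\operatorname{tr}\Sigma$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\triangle$ for the symmetric difference. "With high probability" (w.h.p.) means with probability tending to one. We use the following conditions.

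**Condition B1.** $p/n\to c\in(0,\infty)$ as $n\to\infty$.

**Condition B2.** $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded.

**Condition B3.** For a constant $C_0$ and a sequence $\nu_n\to0$, w.h.p. $\|V\|\le C_0\sqrt n$ and $\max_i\|\boldsymbol v_i\|\le\nu_n\sqrt n$.

**Condition B4.** W.h.p. $\sum_i\xi_i^2\le C_0n^2$. For every sequence $u_n=o(\sqrt n)$, we have $\sup_a\#\{i:|\xi_i-a|\le u_n\}=o_p(n)$.

Condition B3 says that the perturbations are shorter than the observations and are not concentrated in one direction. Condition B4 says that the squared norms are spread on their natural scale $\sqrt n$.

Our examples use the two-class model

$$\boldsymbol x_i=\boldsymbol\mu+\Sigma^{1/2}\boldsymbol z_i\quad(i\notin\Omega),\qquad \boldsymbol x_i=\boldsymbol\mu+\Sigma_*^{1/2}\boldsymbol z_i\quad(i\in\Omega).\tag{2.2}$$

In this model, $\Omega$ is a nonrandom set of outliers with $|\Omega|/n\to\epsilon\in(0,1/2)$, $\|\Sigma_*\|$ is bounded, and $h$ has the default value $[n/2]+1$.

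Under B1–B2, model (2.2) satisfies B3–B4 whenever $\|\Sigma_*-\Sigma\|\to0$ and $\operatorname{tr}(\Sigma_*-\Sigma)=O(\sqrt n)$. Indeed, $\|V\|\le\|\Sigma_*^{1/2}-\Sigma^{1/2}\|\,\|Z\|$ gives B3. Within each class, the $\xi_i/\sqrt n$ are i.i.d., have bounded fourth moments and variances bounded away from zero, and are asymptotically normal after standardization. Hence, B4 follows from the Chebyshev and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities.

### 2.2. The concentration step as a penalized minimization

Put $\Lambda=1+\lambda$. For $G,H\in\mathcal H$, define $L(H)=h\Lambda\log\det\{S_H(\lambda)/\Lambda\}$ and

$$\Delta(G,H)=h\Lambda\Big[(\bar{\boldsymbol x}_G-\bar{\boldsymbol x}_H)^\top R_H(\bar{\boldsymbol x}_G-\bar{\boldsymbol x}_H)+\operatorname{tr}\{R_H(S_G-S_H)\}-\log\det\{R_HS_G(\lambda)\}\Big].$$

The bracket is twice the Kullback–Leibler divergence between two normal laws, so $\Delta\ge0$.

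**Proposition 1.** *Suppose that $S_H(\lambda)$ is positive definite for all $H\in\mathcal H$. Then $H_{t+1}$ minimizes $L(G)+\Delta(G,H_t)$ over $G\in\mathcal H$. In particular,*

$$L(H_t)-L(H_{t+1})\ge\Delta(H_{t+1},H_t).\tag{2.3}$$

This is the usual monotonicity argument with its remainder kept, and it parallels the proximal form of the EM algorithm (Chrétien and Hero (2000)). Its use here is that, in high dimensions, $\Delta(G,H)$ is comparable to $\eta|G\setminus H|$ for all pairs of subsets simultaneously. The penalty $\eta$ and the associated transition parameter $\theta$ are

$$\eta=\frac{(\operatorname{tr}\Sigma)^2}{h(1+\lambda)},\qquad \theta=\frac{p^{3/2}}{n(1+\lambda)}\asymp\frac{\eta}{\sqrt p}.\tag{2.4}$$

### 2.3. Asymptotic properties

The first theorem does not require Condition B1, and includes the ordinary MCD.

**Theorem 1.** *Assume that the data are clean, Condition B2 holds, and $p/n$ is bounded. Fix $\lambda_0\ge0$, and if $\lambda_0=0$, assume that $\limsup p/h<1$.*

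(i) *There is a constant $C$ such that w.h.p., for all $H_0\in\mathcal H$ and all $\lambda\ge\lambda_0$ with $\theta\ge1$,*

$$\sum_{t\ge0}|H_{t+1}\setminus H_t|\le\frac{Cn}{\theta^2}=\frac{Cn^3(1+\lambda)^2}{p^3}.\tag{2.5}$$

(ii) *If $p\to\infty$ and $\lambda=\lambda_n\ge\lambda_0$ is a nonrandom sequence with $\theta\to0$, then*

$$\max_{H_0\in\mathcal H}\ \sup_{t\ge1}|H_t\triangle H_{\rm RICD}|=o_p(n).$$

Thus, for $\theta\to0$, one step from any start nearly finds the optimum. For $\theta\to\infty$, no number of steps moves more than $o(n)$ observations. When $\lambda=0$, the transition is at $p\asymp n^{2/3}$. Under Condition B1 with $\lambda$ fixed, the right side of (2.5) is bounded. Because the bound holds for all $H_0$ at once, it also covers data-dependent starts.

Under Condition B1, we can describe the output on both sides of the transition and within it. Let $H^\circ=H^\circ(H_0,\lambda)$ consist of the indices of the $h$ smallest values of

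$$\|\boldsymbol x_i-\boldsymbol\mu\|^2-\eta\,\mathrm I(i\in H_0).\tag{2.6}$$

**Theorem 2.** *Assume that Conditions B1–B4 hold, and fix $\lambda_0>0$. Then,*

$$\sup_{\lambda\ge\lambda_0}\ \max_{H_0\in\mathcal H}\ \sup_{t\ge1}\ |H_t\triangle H^\circ(H_0,\lambda)|=o_p(n).$$

The directions of the observations do not appear in (2.6). In this sense, the concentration steps make no use of the correlations, whatever the value of $\lambda\ge\lambda_0$.

### 2.4. A lower bound for the RICD procedures

We first restate Algorithms 1 and 2 of Li, Jin and Wu (2024). Draw $c_s$ initial subsets uniformly from $\mathcal H$, independently of the data. Let $\hat H$ be an iterate $H_t$, $t\ge1$, of one of them. The algorithms select $\hat H$ by comparing determinants, but we allow any selection rule.

For an index set $W$ and $k\ge1$, put $T=kS_W(kS_W+\lambda I_p)^{-1}$. Their equation (2.4) is equivalent to

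$$p\Theta^{(1)}=\frac{\operatorname{tr}T}{1-\operatorname{tr}T/|W|},\qquad p\Theta^{(2)}=\frac{\operatorname{tr}(T^2)-(\operatorname{tr}T)^2/|W|}{(1-\operatorname{tr}T/|W|)^4}.\tag{2.7}$$

Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$, and let $\mathcal F(W,k,\alpha)$ be the set of indices $i$ for which

$$(\boldsymbol x_i-\bar{\boldsymbol x}_W)^\top(kS_W+\lambda I_p)^{-1}(\boldsymbol x_i-\bar{\boldsymbol x}_W)>p\Theta^{(1)}+z_\alpha(2p\Theta^{(2)})^{1/2}.$$

The *raw procedure* flags $\mathcal F(\hat H,1,\alpha)$. The *refined procedure* takes $W$ to be the complement of $\mathcal F(\hat H,1,\alpha')$, and flags $\mathcal F(W,k,\alpha)$ with

$$k=1+\frac{2\phi(z_{1-|W|/n})\,\Theta^{(1)}}{(|W|/n)(2p\Theta^{(2)})^{1/2}}.\tag{2.8}$$

In (2.8), $\phi$ is the standard normal density, and $\Theta^{(1)},\Theta^{(2)}$ come from the raw step. For either procedure, let $\hat\alpha$ and $\hat\beta$ be the proportions of regular observations and of outliers that are flagged.

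**Theorem 3.** *Assume Conditions B1–B2 and model (2.2), with $\operatorname{tr}\Sigma_*=\operatorname{tr}\Sigma$ and $\|\Sigma_*-\Sigma\|\to0$. Let $\log c_s=o(n)$, and fix $\lambda_0>0$. The following hold uniformly in $\lambda\ge\lambda_0$, in $\alpha,\alpha'\in(0,1/2]$, and in the selection of $\hat H$.*

(i) *The selected subset is as contaminated as the whole sample: $|\hat H\cap\Omega|/h=\epsilon+o_p(1)$.*

(ii) *Both the raw and the refined procedures satisfy $\hat\beta\le\max\{1/2,\hat\alpha\}+o_p(1)$.*

By uniformity, $\lambda$ and the levels may be chosen from the data, even with knowledge of $\Omega$.

### 2.5. Choice of $\lambda$

Li, Jin and Wu (2024) take the smallest $\lambda$ in a given range such that

$$\Big|\operatorname*{median}_{i}d_i^2(W)-p\Theta^{(1)}-z_\alpha(2p\Theta^{(2)})^{1/2}\Big|\le\varrho,\tag{2.9}$$

where $W=\{1,\dots,n\}$, $k=1$, and $\varrho>0$ is fixed.

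**Proposition 2.** *Under the assumptions of Theorem 3, there is a constant $C$ such that w.h.p. every $\lambda\ge\lambda_0$ satisfying (2.9) is at least $\sqrt n/C$. Uniformly over these $\lambda$, both procedures satisfy $\hat\beta=\hat\alpha+o_p(1)$.*

With this tuning rule, the power therefore equals the type-I error asymptotically. This does not conflict with the favorable simulations in that paper, where every type of outlier has an inflated expected squared Euclidean norm.

**Remark 1.** We do not use Theorem 3 of Li, Jin and Wu (2024), which is incorrect as stated. It asserts that $\{d_i^2(W)-p\Theta^{(1)}\}/(2p\Theta^{(2)})^{1/2}$ is asymptotically $N(0,1)$ for $W=\{1,\dots,n\}$ and fixed $\lambda>0$. However, the average of these distances is exactly $\operatorname{tr}T$. For clean Gaussian data under B1–B2, we show in the Appendix that the statistic tends to $-\infty$ in probability. The first term on the right of their (A.14) has order $n$, rather than order one.

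## 3. Examples

Call $H\in\mathcal H$ *exchange-stable* if

$$\det S_G(\lambda)\ge(1-1/n)\det S_H(\lambda)\quad\text{for all }G\in\mathcal H\text{ with }|G\setminus H|=1.$$

The exact minimizer $H_{\rm RICD}$ is exchange-stable. The *exchange algorithm* repeatedly replaces $H$ by any $G$ that violates this inequality. It is the method of Hawkins (1994), with a ridge and a stopping tolerance.

### 3.1. Correlation outliers

Suppose that $\operatorname{tr}\Sigma=p$ and $\liminf p^{-1}\|\Sigma-I_p\|_F^2>0$, and let

$$\Sigma_*=(1-\delta)\Sigma+\delta I_p,\qquad\delta\to0,\qquad\sqrt n\,\delta\to\infty.\tag{3.1}$$

One instance is $\Sigma=(0.3^{|i-j|})$, which is Case (a) of Li, Jin and Wu (2024), with $\delta=n^{-1/4}$. The outliers then have the correct marginal distributions and slightly weaker correlations. Theorem 3 and Proposition 2 apply to (3.1), but the outliers can nevertheless be found.

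**Theorem 4.** *Assume Conditions B1–B2 and model (2.2), with $\Sigma$ and $\Sigma_*$ as above. Fix $\lambda>0$. The following hold w.h.p.*

(i) *From every initial subset, the exchange algorithm stops after $O(n^2)$ exchanges.*

(ii) *Every exchange-stable $H$, including $H_{\rm RICD}$, contains $O(\delta^{-2})=o(n)$ outliers.*

(iii) *Let $t_n/\sqrt n\to\infty$ and $t_n/(n\delta)\to0$. For every exchange-stable $H$, the rule that flags $i$ when $d_i^2(H)>p\Theta^{(1)}+t_n$, with $W=H$ and $k=1$ in (2.7), has $\hat\alpha=o(1)$ and $\hat\beta=1-o(1)$.*

The rule in (iii) is the raw procedure at a suitable level, with $\hat H$ replaced by $H$. The gap between Theorems 3 and 4 is therefore caused by the search alone.

The requirement $\sqrt n\,\delta\to\infty$ cannot be weakened in (iii). If $\sqrt n\,\delta$ is bounded, so is the Kullback–Leibler divergence between the two classes. Then, no test between them has both errors tending to zero, even when the parameters are known.

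### 3.2. Radial outliers

Concentration steps can also retain gross outliers. For $\tau>1$, define

$$c^*=\frac{\tau-1}{2}\left(\frac{\lambda+\epsilon}{\tau}+\frac{1-\epsilon}{2\tau-1}\right).\tag{3.2}$$

**Theorem 5.** *Assume Condition B1 and model (2.2), with $\Sigma=I_p$ and $\Sigma_*=\tau I_p$. Fix $\tau>1$ and $\lambda>0$, and let $\log c_s=o(n)$. The following hold w.h.p.*

(i) *If $c>c^*$, each of the $c_s$ random initial subsets is a fixed point of (1.2), and $|\hat H\cap\Omega|/h=\epsilon+o(1)$.*

(ii) *If $c<c^*$, the first step removes all outliers from each of these subsets, and all later iterates contain $O(\sqrt n)$ outliers.*

(iii) *For every $c$, each exchange-stable subset contains $O(1)$ outliers.*

Note that $c^*<(2\lambda+1+\epsilon)/4$ for every $\tau$. For example, if $p\ge n$ and $\lambda\le1$, the algorithm returns one of its random initial subsets unchanged, however large the fixed factor $\tau$ is.

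## 4. Conclusion

For Gaussian data with $p\asymp n$ and small scattered contamination, concentration steps asymptotically rank the observations by Euclidean norm, with a bonus for belonging to the initial subset. A small ridge makes the bonus decisive, and a large ridge leaves only the norms. No ridge parameter bounded away from zero, and no subexponential number of random starts, lets these steps remove the correlation outliers of Section 3.1. Single exchanges remove almost all of them in polynomial time.

The lower bound on power concerns random starts. With data-dependent starts, Theorem 2 still applies, and shows that any use of the correlations must come from the start itself. We have not derived a cutoff with an exact asymptotic level for the exchange algorithm, or the limit within the transition window when $p=o(n)$.

## Appendix

We first fix the notation and state the lemmas, and then give the proofs. By translation invariance, take $\boldsymbol\mu=\mathbf 0$. Write $S_H^0$ for the covariance matrix computed from the $\boldsymbol y_i$.

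The symbols $C$, $\lesssim$, and $\asymp$ involve constants that depend only on the constants in the assumptions. In statements that hold w.h.p., the $O(\cdot)$ and $o(\cdot)$ terms are uniform in the subsets and ridge parameters concerned.

**Truncation.** Let

$$\mathcal K=\{Z:\|Z\|\le C_1\sqrt n,\ \max_i\|\boldsymbol z_i\|\le2\sqrt p\},$$

with $C_1$ large. If $n^{2/3}\le p\lesssim n$, then $Z\in\mathcal K$ w.h.p. Under B1, the complementary probability is exponentially small in $n$. The set $\mathcal K$ is closed, convex, and invariant under row permutations. Hence, the Euclidean projection $\Pi$ onto $\mathcal K$ is 1-Lipschitz and commutes with row permutations. If $\|X\|\lesssim\sqrt n$ and $|W|\gtrsim n$, then $\|\bar{\boldsymbol x}_W\|\lesssim1$ and $\|S_W\|\lesssim1$.

**Expansion in the ridge.** Put $s=1/\Lambda$. Let $J$ be a fixed interval containing one, whose upper endpoint is large enough to bound the norms $\|S_W\|$. Its lower endpoint is zero if $\lambda_0>0$, and is a small positive constant if $\lambda_0=0$. Define $g_s$ by $g_s(1)=0$ and

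$$g_s'(x)=\frac{1-x}{1+s(x-1)},\qquad x\in J,$$

with $g_s'$ continued as a constant on each side of $J$. Then, $g_s'(x)$ is bounded and Lipschitz in $(s,x)\in[0,(1+\lambda_0)^{-1}]\times\mathbb R$. For $x\in J$,

$$\Lambda\log\frac{x+\lambda}{\Lambda}=x-1+sg_s(x),\qquad\frac{\Lambda}{x+\lambda}=1+sg_s'(x).\tag{A.1}$$

**Two elementary inequalities.** If $f$ is $l$-Lipschitz and $A,B$ are symmetric, then

$$\|f(A)-f(B)\|_F\le l\|A-B\|_F.\tag{A.2}$$

To see this, take matrix entries between an eigenbasis of $A$ and an eigenbasis of $B$.

Next, suppose that $G^*\in\mathcal H$ indexes the $h$ smallest of the numbers $a_1,\dots,a_n$, and let $a_{(h)}$ be the $h$th smallest. For $G\in\mathcal H$, we have $\sum_Ga_i-\sum_{G^*}a_i=\sum_{G\triangle G^*}|a_i-a_{(h)}|$. Thus, for all $u>0$,

$$|G\triangle G^*|\le\frac1u\Big(\sum_Ga_i-\sum_{G^*}a_i\Big)+\#\{i:|a_i-a_{(h)}|\le u\}.\tag{A.3}$$

The first lemma collects known results.

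**Lemma A.1.**

(a) (Pisier (1986, Chapter 2)). *Let $f$ be an integrable, locally Lipschitz function of a standard normal vector. For $q\ge2$,*

$$(\mathrm E|f-\mathrm Ef|^q)^{1/q}\le C\sqrt q\,(\mathrm E\|\nabla f\|^q)^{1/q}.$$

*If $f$ is $l$-Lipschitz, then $\mathrm P(|f-\mathrm Ef|>u)\le2\exp\{-u^2/(Cl^2)\}$.*

(b) (Halko, Martinsson and Tropp (2011, Section 10)). *An $m\times p$ standard normal matrix has norm greater than $\sqrt m+\sqrt p+u$ with probability at most $e^{-u^2/2}$. If $m\ge p+4$ and $u\ge1$, its smallest singular value is less than $(m-p+1)/(eu\sqrt m)$ with probability at most $u^{-(m-p)}$.*

(c) (Rubio and Mestre (2011, Theorem 1)). *Assume B1–B2, and fix $\lambda>0$. Let $U=h^{-1}\sum_{i\le h}\boldsymbol y_i\boldsymbol y_i^\top$, and let $a\in(0,1]$ solve $1/a=1+h^{-1}\operatorname{tr}\{\Sigma(a\Sigma+\lambda I_p)^{-1}\}$. For nonrandom $B$ with bounded norm,*

$$p^{-1}\operatorname{tr}\big[B\{(U+\lambda I_p)^{-1}-(a\Sigma+\lambda I_p)^{-1}\}\big]\to0$$

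*in probability, and hence, by boundedness, in mean.*

**Lemma A.2.** *Assume B2. For $\boldsymbol w\in\{0,\pm1\}^n$, let $\Psi(\boldsymbol w)=\|\sum_iw_i(\boldsymbol y_i\boldsymbol y_i^\top-\Sigma)\|_F$. W.h.p., for all such $\boldsymbol w$,*

$$\big|\Psi(\boldsymbol w)-\|\boldsymbol w\|\operatorname{tr}\Sigma\big|\lesssim\|\boldsymbol w\|\big(\sqrt{p\log n}+\sqrt n\big).$$

**Lemma A.3.** *Assume either B1–B3 with $\lambda_0>0$, or the hypotheses of Theorem 1 with $p\ge n^{2/3}$ and $\nu_n=0$. W.h.p., for all $G,H\in\mathcal H$ and $\lambda\ge\lambda_0$, with $r=|G\setminus H|$,*

$$\Big|L(G)-L(H)-\sum_G\xi_i+\sum_H\xi_i\Big|\lesssim\sqrt{nr}+\frac{\sqrt{npr}+\nu_nn^2}{\Lambda},\tag{A.4}$$

*and, with $\chi=o(1)+C/\Lambda$,*

$$\Delta(G,H)\gtrsim\eta r,\qquad(1-\chi)\eta r\le\Delta(G,H)\le(1+\chi)\eta r+Cr.\tag{A.5}$$

**Lemma A.4.** *Assume B1–B2 and model (2.2), where $\Sigma_*=\Sigma$ is allowed. Fix $\omega>0$, and let $f$ be bounded and Lipschitz. For a nonrandom $W$ with $|W|\ge\omega n$, put*

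$$u_i=(\boldsymbol x_i-\bar{\boldsymbol x}_W)^\top f(S_W)(\boldsymbol x_i-\bar{\boldsymbol x}_W).$$

*The map $X\mapsto\boldsymbol u$ is $O(\sqrt n)$-Lipschitz, in the Frobenius norm, on $\{\|X\|\le C\sqrt n\}$. There are numbers $\bar u_i$, which depend on $i$ only through $\mathrm I(i\in W)$ and the law of $\boldsymbol x_i$, such that*

$$\mathrm P(\|\boldsymbol u-\bar{\boldsymbol u}\|>Cn,\ Z\in\mathcal K)\le e^{-n},\qquad\mathrm P(|u_i-\bar u_i|>t,\ Z\in\mathcal K)\le2e^{-t^2/(Cn)}.$$

*The constants depend on $f$ only through its supremum norm and Lipschitz constant.*

Below, $\bar d=|W|^{-1}\sum_{i\in W}d_i^2(W)=\operatorname{tr}(S_WR_W)$. When $k=1$, (2.7) gives $p\Theta^{(1)}=\bar d/(1-\bar d/|W|)$.

**Lemma A.5.** *Assume B1–B4, and fix $\omega,\lambda_0>0$. W.h.p., for all $W$ with $|W|\ge\omega n$ and all $\lambda\ge\lambda_0$, there are numbers $\kappa_0,\kappa_1$ such that*

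$$\Lambda d_i^2(W)=\xi_i+\kappa_{\mathrm I(i\in W)}+e_i,\qquad\sum_{i=1}^ne_i^2\lesssim n+o(n\eta^2).\tag{A.6}$$

*Moreover, with $k=1$,*

$$\sum_{i\in W}\Lambda^2\{d_i^2(W)-\bar d\}^2\lesssim n^2+o(n\eta^2),\qquad\Lambda(p\Theta^{(1)}-\bar d)\gtrsim\eta.\tag{A.7}$$

For the last two lemmas, assume B1–B2 and model (2.2), and fix $\lambda>0$. For nonrandom $H\in\mathcal H$, define the bounded numbers

$$b_0(H)=h^{-1}\mathrm E\operatorname{tr}(\Sigma R_H),\qquad b_1(H)=h^{-1}\mathrm E\operatorname{tr}(\Sigma_*R_H).$$

With $b=b_{\mathrm I(i\in\Omega)}(H)$, put $\ell_i(H)=b$ if $i\notin H$, and $\ell_i(H)=b/(1+b)$ if $i\in H$.

**Lemma A.6.** *W.h.p.,*

$$\max_{H\in\mathcal H}\sum_{i=1}^n\{d_i^2(H)/h-\ell_i(H)\}^2\le C.\tag{A.8}$$

*For each $H$, $i$, and $u>0$,*

$$\mathrm P\big(|d_i^2(H)/h-\ell_i(H)|>u+Cn^{-1/2},\ Z\in\mathcal K\big)\le2e^{-nu^2/C}.\tag{A.9}$$

**Lemma A.7.** *Suppose that $b_1(H)-b_0(H)\ge\gamma_n$ for all $H\in\mathcal H$, where $\sqrt n\,\gamma_n\to\infty$. Then, w.h.p., every exchange-stable $H$ has $|H\cap\Omega|\lesssim\gamma_n^{-2}$.*

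**Proof of Proposition 1.** We have

$$\sum_{i\in G}d_i^2(H)=h\operatorname{tr}(R_HS_G)+h(\bar{\boldsymbol x}_G-\bar{\boldsymbol x}_H)^\top R_H(\bar{\boldsymbol x}_G-\bar{\boldsymbol x}_H).$$

Hence, $\Lambda\{\sum_Gd_i^2(H)-\sum_Hd_i^2(H)\}=L(G)-L(H)+\Delta(G,H)$. For $H=H_t$, the left side is minimized at $G=H_{t+1}$ and vanishes at $G=H_t$. ∎

**Proof of Lemma A.2.** Let $\boldsymbol w$ have $m\ge1$ nonzero entries. As a function of $Z$, $\Psi$ has a gradient of norm at most $2\|\Sigma\|\|Z_{\boldsymbol w}\|$, where $Z_{\boldsymbol w}$ consists of the corresponding $m$ rows. By Lemma A.1(a)–(b),

$$(\mathrm E|\Psi-\mathrm E\Psi|^q)^{1/q}\lesssim\sqrt q\,(\sqrt m+\sqrt p+\sqrt q).$$

Also, $\mathrm E\Psi^2=m\{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2\}$. Taking $q=2$ gives $\mathrm E\Psi=\sqrt m\operatorname{tr}\Sigma+O(\sqrt m+\sqrt p)$.

Now take $q=3m\log(2en/m)$. By Markov's inequality, $|\Psi-\mathrm E\Psi|\lesssim\sqrt{pq}+q$ except with probability $e^{-q}$. There are at most $e^{q/3}$ vectors with $m$ nonzero entries, and $q\ge3\log(2en)$. The total exceptional probability is therefore at most $n(2en)^{-2}$. Finally, $q\lesssim m\log n$ and $q\lesssim\sqrt{mn}$. ∎

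**Proof of Lemma A.3.** W.h.p., $Z\in\mathcal K$, $\|X\|\lesssim\sqrt n$, and every $S_H$ has its spectrum in $J$. If $\lambda_0=0$, the last assertion uses the Wishart law of $hS_H$: apply Lemma A.1(b) with $m=h-1$ and a large constant $u$, and take a union bound over at most $2^n$ subsets.

Let $\boldsymbol w=\mathbf 1_G-\mathbf 1_H$, so that $\|\boldsymbol w\|^2=2r$, and assume that $r\ge1$. Then,

$$\|\bar{\boldsymbol x}_G-\bar{\boldsymbol x}_H\|=\|X^\top\boldsymbol w\|/h\lesssim\sqrt{r/n}.\tag{A.10}$$

By (A.1),

$$L(H)=\text{const}+\sum_H\xi_i-h\|\bar{\boldsymbol x}_H\|^2+s\,h\operatorname{tr}g_s(S_H).$$

By (A.10), the term $h\|\bar{\boldsymbol x}_H\|^2$ contributes $O(\sqrt{nr})$ to $L(G)-L(H)$.

Let $P_H=\operatorname{diag}(\mathbf 1_H)-h^{-1}\mathbf 1_H\mathbf 1_H^\top$. This is an orthogonal projection, and $S_H=X^\top P_HX/h$. The gradient of $h\operatorname{tr}g_s(S_H)$ with respect to $X$ is $2P_HXg_s'(S_H)$. Its Frobenius norm is $O(n)$ on the segment from $Y$ to $X$. Since $\|V\|_F\le\nu_nn$, replacing $S_H$ by $S_H^0$ changes $h\operatorname{tr}g_s(S_H)$ by $O(\nu_nn^2)$.

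It remains to bound $F=h\operatorname{tr}\{g_s(S_G^0)-g_s(S_H^0)\}$. On $\mathcal K$, the matrix

$$(P_G-P_H)Y=\operatorname{diag}(\boldsymbol w)Y-\boldsymbol w\bar{\boldsymbol y}_G^\top-\mathbf 1_H(\bar{\boldsymbol y}_G-\bar{\boldsymbol y}_H)^\top$$

has Frobenius norm $O(\sqrt{rp})$. Hence, $\|S_G^0-S_H^0\|_F\lesssim\sqrt{rp/n}$. By (A.2),

$$\nabla_YF=2(P_G-P_H)Yg_s'(S_G^0)+2P_HY\{g_s'(S_G^0)-g_s'(S_H^0)\}$$

also has Frobenius norm $O(\sqrt{rp})$. Thus, $F(\Pi Z)$ is $O(\sqrt{rp})$-Lipschitz in $Z$. It has mean zero, because interchanging the rows in $G\setminus H$ with those in $H\setminus G$ changes its sign.

By Lemma A.1(a), $|F(\Pi Z)|\lesssim\sqrt{npr}$ except with probability $e^{-2n}$. Take a union bound over at most $4^n$ pairs $(G,H)$ and a grid of values of $s$ with mesh $n^{-2}$. On $\mathcal K$, $F$ is $O(n^2)$-Lipschitz in $s$, so the bound extends to all $s$. This proves (A.4).

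For (A.5), put $M=S_G-S_H$. Since $\sum_iw_i=0$,

$$hM=\sum_iw_i(\boldsymbol y_i\boldsymbol y_i^\top-\Sigma)+X^\top\operatorname{diag}(\boldsymbol w)V+V^\top\operatorname{diag}(\boldsymbol w)Y-h(\bar{\boldsymbol x}_G\bar{\boldsymbol x}_G^\top-\bar{\boldsymbol x}_H\bar{\boldsymbol x}_H^\top).$$

The last three terms have Frobenius norm $O(\nu_nn\sqrt r+\sqrt{nr})=o(p\sqrt r)$. Lemma A.2 therefore gives

$$\|M\|_F^2=\{1+o(1)\}\,2r(\operatorname{tr}\Sigma)^2/h^2.$$

With $A_u=S_H(\lambda)+uM$, Taylor's formula yields

$$\operatorname{tr}(R_HM)-\log\det\{R_HS_G(\lambda)\}=\int_0^1(1-u)\|A_u^{-1/2}MA_u^{-1/2}\|_F^2\,du.\tag{A.11}$$

The eigenvalues of $A_u/\Lambda$ are bounded away from zero and infinity, and equal $1+O(1/\Lambda)$. Hence, $h\Lambda$ times (A.11) is of exact order $\eta r$, and lies between $(1-\chi)\eta r$ and $(1+\chi)\eta r$. By (A.10), the remaining term of $\Delta$ lies in $[0,Cr]$. ∎

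**Proof of Theorem 1.** (i) We may assume that $p\ge n^{2/3}$, because otherwise $\theta<1$. By Chebyshev's inequality, $\sum_i\xi_i^2\lesssim np$ w.h.p. The Cauchy–Schwarz inequality and (A.4) then give $|L(G)-L(H)|\lesssim(np|G\setminus H|)^{1/2}$.

Let $N=\sum_{j<t}|H_{j+1}\setminus H_j|$, so that $|H_t\setminus H_0|\le N$. By (2.3) and (A.5),

$$\eta N\lesssim L(H_0)-L(H_t)\lesssim\sqrt{npN}.$$

Thus, $N\lesssim np/\eta^2\asymp n/\theta^2$ for every $t$.

(ii) The bound $\|X\|\lesssim\sqrt n$ and the spectral bounds at the start of the preceding proof do not need $p\ge n^{2/3}$. Lemma A.2 with $\boldsymbol w=\mathbf 1_H$ gives $\max_H\|S_H-\Sigma\|_F\lesssim1+p/\sqrt n$ w.h.p. Put

$$\zeta=n+p^2/\Lambda=n\sqrt p\,(p^{-1/2}+\theta)=o(n\sqrt p).$$

By (A.10) and (A.11), $\Delta(G,H)\lesssim\zeta$ for all $G,H$. Proposition 1 then gives $L(H_t)\le L(H_1)\le\min L+C\zeta$ for $t\ge1$.

Expanding the log-determinant around $\Sigma+\lambda I_p$, as in (A.11), we also obtain

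$$L(H)=\text{const}+\sum_Ha_i+O(\zeta),\qquad a_i=\Lambda\boldsymbol x_i^\top(\Sigma+\lambda I_p)^{-1}\boldsymbol x_i.$$

Hence, both $H_t$ and $H_{\rm RICD}$ minimize $\sum_Ha_i$ up to $O(\zeta)$.

The $a_i$ are i.i.d., and each is a sum of $p$ independent $\chi_1^2$ variables with weights of exact order one. Choose $u$ with $\zeta/n=o(u)$ and $u=o(\sqrt p)$. By the Berry–Esseen and DKW inequalities, w.h.p. every interval of length $2u$ contains $o(n)$ of the $a_i$. Applying (A.3) to both sets completes the proof. ∎

**Proof of Theorem 2.** Here, $\eta\asymp n/\Lambda$. Fix a large $K$.

First, suppose that $\eta>K\sqrt n$. By (2.3), Lemma A.3, and B4,

$$\eta|H_t\setminus H_0|\lesssim L(H_0)-L(H_t)\lesssim n^{3/2}+\nu_nn\eta.$$

The definition of $H^\circ$ gives $\eta|H^\circ\setminus H_0|\le\sum_{H_0}\xi_i-\sum_{H^\circ}\xi_i\lesssim n^{3/2}$. Hence, $|H_t\triangle H^\circ|\le Cn/K+o(n)$, where $C$ does not depend on $K$.

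Next, suppose that $\eta\le K\sqrt n$. Then, $\Lambda\gtrsim\sqrt n/K$, so that $\chi=o(1)$, and Lemma A.3 gives

$$L(G)-L(H)=\sum_G\xi_i-\sum_H\xi_i+o(n^{3/2}),\qquad\Delta(G,H)=\eta|G\setminus H|+o(n^{3/2}).\tag{A.12}$$

The lower bound in (A.5) is multiplicative, so it can be summed over any number of steps:

$$L(H_1)-L(H_t)\ge(1-\chi)\eta\sum_{j=1}^{t-1}|H_{j+1}\setminus H_j|\ge\eta|H_t\setminus H_1|-o(n^{3/2}).$$

Using the triangle inequality, and then Proposition 1 for the first step, we obtain

$$\begin{aligned}L(H_t)+\eta|H_t\setminus H_0|&\le L(H_1)+\eta|H_1\setminus H_0|+o(n^{3/2})\\&\le L(H^\circ)+\eta|H^\circ\setminus H_0|+o(n^{3/2}).\end{aligned}$$

Put $a_i=\xi_i-\eta\,\mathrm I(i\in H_0)$. By (A.12), the last display says that $\sum_{H_t}a_i\le\sum_{H^\circ}a_i+o(n^{3/2})$. Apply (A.3) and B4, with $u/\sqrt n\to0$ sufficiently slowly. This gives $|H_t\triangle H^\circ|=o(n)$. Letting $K\to\infty$ completes the proof. ∎

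**Proof of Lemma A.4.** Let $\tilde X=(I_n-|W|^{-1}\mathbf 1\mathbf 1_W^\top)X$, where the first factor has bounded norm. Then, $\boldsymbol u$ is the diagonal of $\tilde Xf(S_W)\tilde X^\top$. On the stated set, $\|\tilde X\|\lesssim\sqrt n$, and $X\mapsto S_W$ is $O(n^{-1/2})$-Lipschitz. The Lipschitz assertion follows from (A.2) by changing one factor at a time.

Put $\bar{\boldsymbol u}=\mathrm E\,\boldsymbol u(\Pi Z)$. Permutation symmetry gives the stated dependence on $i$. Lemma A.1(a) gives the bound for each coordinate, and hence $\mathrm E\|\boldsymbol u(\Pi Z)-\bar{\boldsymbol u}\|^2\lesssim n^2$. Applying Lemma A.1(a) to $\|\boldsymbol u(\Pi Z)-\bar{\boldsymbol u}\|$ gives the other bound. ∎

**Proof of Lemma A.5.** By (A.1), $\Lambda d_i^2(W)=\|\boldsymbol x_i-\bar{\boldsymbol x}_W\|^2+su_i(X)$, where $\boldsymbol u$ is defined with $f=g_s'$.

Apply Lemma A.4 to the clean sample $Y$. Take a union bound over $W$ and a grid of values of $s$ with mesh $n^{-2}$, noting that $\boldsymbol u$ is $O(n^{3/2})$-Lipschitz in $s$. This gives $\|\boldsymbol u(Y)-\bar{\boldsymbol u}\|\lesssim n$ uniformly, where $\bar u_i$ depends on $i$ only through $\mathrm I(i\in W)$. Moreover,

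$$\|\boldsymbol u(X)-\boldsymbol u(Y)\|\lesssim\sqrt n\,\|V\|_F=o(n^{3/2}),\qquad\sum_i(\boldsymbol x_i^\top\bar{\boldsymbol x}_W)^2\lesssim n.$$

Since $s^2n^3\asymp n\eta^2$, this proves (A.6).

The first part of (A.7) follows from (A.6) and B4. Condition B4 also gives $\operatorname{tr}S_W=\operatorname{tr}\Sigma+O(\sqrt n)$, so $\bar d\gtrsim n/\Lambda$. Thus, $p\Theta^{(1)}-\bar d\ge\bar d^{\,2}/|W|\gtrsim\eta/\Lambda$. ∎

**Proof of Theorem 3.** Conditions B3–B4 hold, as noted in Section 2.1. For an initial subset $H_0$ and an interval $I$, call

$$\{i\in H_0:\xi_i\in I\}\quad\text{and}\quad\{i\notin H_0:\xi_i\in I\}$$

*cells*. Call a set *simple* if it differs in $o(n)$ indices from a union of a bounded number of cells. For a given $H_0$, complements, unions, and intersections of two simple sets are simple.

In both classes, $\xi_i/(2\operatorname{tr}\Sigma^2)^{1/2}$ converges in law to $N(0,1)$. For each start, apply Hoeffding's inequality to the hypergeometric variable $|H_0\cap\Omega|$. Given the start, apply the DKW inequality in each of the four groups formed by $H_0$ and $\Omega$. Deviations of size $u$ in these proportions have probability at most $Ce^{-nu^2/C}$. Since $\log c_s=o(n)$, we can take a union bound over the starts with $u\to0$ slowly. Thus, w.h.p., every cell of every start, and hence every simple set $A$, satisfies

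$$\frac{|A\cap\Omega|}{|\Omega|}=\frac{|A\setminus\Omega|}{n-|\Omega|}+o(1).\tag{A.13}$$

Almost surely, $H^\circ$ is a union of two cells, up to at most one tied index. By Theorem 2, $\hat H$ is simple. Since $h/n\to1/2$, (A.13) gives $|\hat H\cap\Omega|=|\Omega|/2+o(n)$, which proves (i).

For (ii), we first bound the factor (2.8). In the raw step, $T$ has rank at most $h-1$, so $\operatorname{tr}(T^2)\ge(\operatorname{tr}T)^2/(h-1)$. By (2.7), $p\Theta^{(2)}\ge(p\Theta^{(1)}/h)^2$, and therefore

$$1\le k\le1+Cn/|W|.\tag{A.14}$$

The refined distance is $k^{-1}$ times the distance (1.1) for $W$ with ridge $\lambda/k$. The refined matrix $T$ is also that of $W$ with ridge $\lambda/k$ and no scaling. If $|W|\gtrsim n$, replacing $\lambda$ by $\lambda/k$ changes $\eta$ by a bounded factor, and Lemma A.5 applies with a smaller $\lambda_0$. Fix a large $K$.

*Case 1: $\eta>K\sqrt n$.* By (A.7), at most $Cn/K^2+o(n)$ members of $\hat H$ have a distance greater than $p\Theta^{(1)}$. All cutoffs are at least $p\Theta^{(1)}$, so the raw procedure flags at most this many members of $\hat H$.

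In particular, the reweighted set $W$ contains all the other members of $\hat H$, and $|W|\ge n/4$. Apply (A.7) to $W$ with ridge $\lambda/k$, and use $k\ge1$. The refined procedure then also flags at most $Cn/K^2+o(n)$ members of $\hat H$. By (i), $\hat\beta\le1/2+C/K^2+o(1)$ for both procedures.

*Case 2: $\eta\le K\sqrt n$.* Now $\sum_ie_i^2=o(n^2)$ in (A.6). Together with B4, this shows that if $W$ is simple and $|W|\ge\omega n$, then $\{i:d_i^2(W)>a\}$ is simple, uniformly in $a$. Hence, the raw flagged set and the reweighted set $W$ are simple.

To repeat this argument for the refined procedure, we need $|W|\gtrsim n$. For $i\in\hat H$, put $f_i=\Lambda\{d_i^2(\hat H)-\bar d\}$. Then, $\sum f_i=0$, and $\sum f_i^2\lesssim n^2$ by (A.7). By the normal approximation above, w.h.p. no interval of length $\sqrt n/C$ contains more than $n/4$ of the $\xi_i$, if $C$ is large. Therefore, (A.6) gives $\sum|f_i|\gtrsim n^{3/2}$. By the Cauchy–Schwarz inequality,

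$$|W|\ge\#\{i\in\hat H:f_i\le0\}\ge\frac{(\sum|f_i|)^2}{4\sum f_i^2}\gtrsim n.$$

Thus, $k$ is bounded by (A.14), and the refined flagged set is simple. By (A.13), $\hat\beta=\hat\alpha+o(1)$ for both procedures.

Combining the two cases and letting $K\to\infty$ proves (ii). ∎

**Proof of Proposition 2 and Remark 1.** A median differs from the mean by at most the standard deviation. Hence, (A.7) with $W=\{1,\dots,n\}$ and (2.9) imply that

$$\eta\lesssim\sqrt n+o(\eta)+\varrho\Lambda.$$

Since $\Lambda\asymp n/\eta$, this forces $\eta\lesssim\sqrt n$, and so $\lambda\gtrsim\sqrt n$. Case 2 of the preceding proof then applies.

For Remark 1, $\lambda$ is fixed and $\eta\asymp n$. By (A.7), w.h.p. all but $o(n)$ indices satisfy $d_i^2(W)-p\Theta^{(1)}\le-n/C$. By exchangeability, any given index does so w.h.p. The matrix $T$ has rank less than $n$ and norm bounded away from one, so $p\Theta^{(2)}\lesssim n$. The statistic is therefore at most $-\sqrt n/C$ w.h.p. ∎

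**Proof of Lemma A.6.** Apply Lemma A.4 with $f(x)=1/\{\max(x,0)+\lambda\}$, so that $u_i=d_i^2(H)$. Both assertions follow once we show that $\bar u_i/h=\ell_i(H)+O(n^{-1/2})$ uniformly. These numbers are nonrandom, and $u_i=\bar u_i+O_p(\sqrt n)$. It therefore suffices to show that $d_i^2(H)/h=\ell_i(H)+O_p(n^{-1/2})$, with tail bounds that do not depend on $(i,H)$.

Let $\Sigma_i$ be the covariance matrix of $\boldsymbol x_i$. The function $\operatorname{tr}(\Sigma_iR_H)$ is bounded by $Cp$, and is $O(1)$-Lipschitz on $\mathcal K$. Hence,

$$h^{-1}\operatorname{tr}(\Sigma_iR_H)=b+O_p(n^{-1}),\qquad b=b_{\mathrm I(i\in\Omega)}(H).\tag{A.15}$$

If $i\notin H$, then $\boldsymbol x_i$ is independent of $R_H$, and

$$d_i^2(H)=\boldsymbol x_i^\top R_H\boldsymbol x_i+O_p(\sqrt n)=hb+O_p(\sqrt n).$$

If $i\in H$, put $H^-=H\setminus\{i\}$, $R^-=\{(1-h^{-1})S_{H^-}+\lambda I_p\}^{-1}$, and

$$q=(h-1)h^{-2}(\boldsymbol x_i-\bar{\boldsymbol x}_{H^-})^\top R^-(\boldsymbol x_i-\bar{\boldsymbol x}_{H^-}).$$

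The Sherman–Morrison formula gives $d_i^2(H)/h=(1-h^{-1})q/(1+q)$. The matrix $R^-$ is independent of $\boldsymbol x_i$, and $R^--R_H$ has rank one and norm at most $1/\lambda$. Thus, $q=b+O_p(n^{-1/2})$, as before. ∎

**Proof of Lemma A.7.** Work on the event that $Z\in\mathcal K$ and (A.8) holds. Let $H$ be exchange-stable, and put $\tilde{\boldsymbol x}_l=\boldsymbol x_l-\bar{\boldsymbol x}_H$. If $G$ is obtained by replacing $i\in H$ with $j\notin H$, then

$$S_G\preceq S_H-h^{-1}\tilde{\boldsymbol x}_i\tilde{\boldsymbol x}_i^\top+h^{-1}\tilde{\boldsymbol x}_j\tilde{\boldsymbol x}_j^\top.$$

The determinant formula for a rank-two update gives

$$1-\frac1n\le\Big\{1-\frac{d_i^2(H)}h\Big\}\Big\{1+\frac{d_j^2(H)}h\Big\}+\Big(\frac{\tilde{\boldsymbol x}_i^\top R_H\tilde{\boldsymbol x}_j}{h}\Big)^2.$$

Average this inequality over the regular observations $j\notin H$. There are at least $n-h-|\Omega|\gtrsim n$ of them. By (A.8), the average of $d_j^2(H)/h$ is $b_0+O(n^{-1/2})$. The last term sums to $O(1)$ over all $j$. Since $0\le d_i^2(H)/h\le1$, we obtain

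$$d_i^2(H)/h\le b_0/(1+b_0)+Cn^{-1/2}\qquad\text{for all }i\in H.$$

For $i\in H\cap\Omega$, we have $\ell_i(H)=b_1/(1+b_1)$, and so $\ell_i(H)-d_i^2(H)/h\gtrsim\gamma_n$. By (A.8), there are $O(\gamma_n^{-2})$ such indices. ∎

**Proof of Theorem 4.** On $\mathcal K$, $\log\det S_H(\lambda)$ ranges over an interval of length $O(p)$. Each exchange lowers it by at least $1/n$, which proves (i).

For (ii), note that $b_1-b_0=\delta h^{-1}\mathrm E\operatorname{tr}\{(I_p-\Sigma)R_H\}$. On $\mathcal K$, $\|S_H-S_H^0\|=o(1)$ uniformly in $H$. Removing the centering from $S_H^0$ is a rank-one change, which alters the trace by $O(1)$.

Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$. By Lemma A.1(c) and $\sum_j(1-\sigma_j)=0$,

$$\mathrm E\operatorname{tr}\{(I_p-\Sigma)R_H\}=\sum_j\frac{1-\sigma_j}{a\sigma_j+\lambda}+o(p)=\sum_j\frac{a(1-\sigma_j)^2}{(a\sigma_j+\lambda)(a+\lambda)}+o(p).$$

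Here, $1\ge a\ge\{1+p/(h\lambda)\}^{-1}$. Thus, $b_1-b_0\asymp\delta$ uniformly in $H$, and Lemma A.7 gives (ii).

For (iii), (A.8) and (ii) show that

$$\frac{\bar d}{h}=\frac{b_0}{1+b_0}+O\Big(\frac{\delta|H\cap\Omega|}{n}+n^{-1/2}\Big)=\frac{b_0}{1+b_0}+O(n^{-1/2}).$$

Therefore, $p\Theta^{(1)}=hb_0+O(\sqrt n)$. A flagged regular observation has $d_i^2(H)/h-\ell_i(H)\gtrsim t_n/n$. An unflagged outlier outside $H$ has $\ell_i(H)-d_i^2(H)/h\gtrsim\delta$. By (A.8) and (ii), the total number of errors is $O(n^2/t_n^2+\delta^{-2})=o(n)$. ∎

**Proof of Theorem 5.** Here, $b_1=\tau b_0$ and $b_0\gtrsim1$, so (iii) follows from Lemma A.7.

Let $\rho=|H\cap\Omega|/h$, and define

$$\psi_\rho(b)=(1-\rho)\frac{b}{1+b}+\rho\frac{\tau b}{1+\tau b}+\lambda b.$$

Substitute (A.8) and (A.15) into the identity $\bar d+\lambda\operatorname{tr}R_H=p$. This gives the nonrandom relation $\psi_\rho(b_0(H))=p/h+O(n^{-1/2})$, uniformly in $H$.

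By Hoeffding's inequality, w.h.p. all $c_s$ starts have $\rho=\epsilon+o(1)$. Since $\psi_\rho'\ge\lambda$, they all have $b_0=b+o(1)$, where $\psi_\epsilon(b)=2c$. Apply (A.9) and a union bound over the $nc_s$ pairs of an index and a start. W.h.p., every $d_i^2(H_0)/h$ is within $o(1)$ of the corresponding entry below.

| | Regular observation | Outlier |
|---|---|---|
| $i\in H_0$ | $b/(1+b)$ | $\tau b/(1+\tau b)$ |
| $i\notin H_0$ | $b$ | $\tau b$ |

Now, $\tau b/(1+\tau b)<b$ if and only if $b>1-1/\tau$, and $\psi_\epsilon(1-1/\tau)=2c^*$. If $c>c^*$, every member of $H_0$ has a smaller distance than every nonmember, which proves (i). If $c<c^*$, every regular observation has a smaller distance than every outlier. Since $n-|\Omega|\ge h$ for large $n$, the set $H_1$ then contains no outliers.

It remains to treat the later iterates. Let $U_H=h^{-1}\sum_H\boldsymbol x_i\boldsymbol x_i^\top$ and $U_H^0=h^{-1}\sum_H\boldsymbol z_i\boldsymbol z_i^\top$. W.h.p., $\min_i\|\boldsymbol z_i\|^2\ge p/2$, and concavity gives

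$$\log\det(U_H+\lambda I_p)-\log\det(U_H^0+\lambda I_p)\ge\operatorname{tr}\{(U_H+\lambda I_p)^{-1}(U_H-U_H^0)\}\gtrsim|H\cap\Omega|.$$

Centering changes each log-determinant by $O(1)$. By the proof of Theorem 1(i), $\log\det(S_H^0+\lambda I_p)$ varies by $O(\sqrt n)$ over $\mathcal H$. Since $S_{H_1}=S_{H_1}^0$ and $L(H_t)\le L(H_1)$, we conclude that $|H_t\cap\Omega|\lesssim\sqrt n$. ∎

## References

Boudt, K., Rousseeuw, P. J., Vanduffel, S. and Verdonck, T. (2020). The minimum regularized covariance determinant estimator. *Statistics and Computing* **30**, 113–128.

Chrétien, S. and Hero, A. O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Transactions on Information Theory* **46**, 1800–1810.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53**, 217–288.

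Hardin, J. and Rocke, D. M. (2005). The distribution of robust distances. *Journal of Computational and Graphical Statistics* **14**, 928–946.

Hawkins, D. M. (1994). The feasible solution algorithm for the minimum covariance determinant estimator in multivariate data. *Computational Statistics and Data Analysis* **17**, 197–210.

Hawkins, D. M. and Olive, D. J. (1999). Improved feasible solution algorithms for high breakdown estimation. *Computational Statistics and Data Analysis* **30**, 1–11.

Hawkins, D. M. and Olive, D. J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm (with discussion). *Journal of the American Statistical Association* **97**, 136–159.

Hubert, M., Rousseeuw, P. J. and Verdonck, T. (2012). A deterministic algorithm for robust location and scatter. *Journal of Computational and Graphical Statistics* **21**, 618–637.

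Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Li, C. and Jin, B. (2026). Initial subset-size selection for minimum covariance determinant estimation. arXiv:2611.12266.

Li, C., Jin, B. and Wu, Y. (2024). Outlier detection via a minimum ridge covariance determinant estimator. *Statistica Sinica* **34**, 1923–1950.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241. Springer, Berlin.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B, 283–297. Reidel, Dordrecht.

Rousseeuw, P. J. and van Driessen, K. (1999). A fast algorithm for the minimum covariance determinant estimator. *Technometrics* **41**, 212–223.

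Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statistics and Probability Letters* **81**, 592–602.

Silva-Sánchez, D. and Lederman, R. R. (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.

Zhang, M., Song, Y. and Dai, W. (2024). Fast robust location and scatter estimation: A depth-based method. *Technometrics* **66**, 14–27.
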